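# Ensemble and Multiple Kernel Regressors: Exactly When Is the Ensemble Better?

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Given several kernels, one can average the regressors or average the kernels. Tanaka et al. stated that, without noise, the first choice is never worse when the true function has the same norm for all the given kernels. In this paper, we show that this statement needs a correction, and we replace it by necessary and sufficient conditions. For ridge regression with the error measured in the regularized norm, the ensemble is never worse, whatever the inputs and the noise, if and only if the true function has the same norm for the given kernels and for their average. Without noise, a strictly weaker kernel inequality suffices. When linear combinations of samples may be observed, this inequality is also necessary under a mild rank condition, and we determine the exact worst-case ratio of the errors. We also give a best possible error bound that needs no condition on the norms. Finally, for Sobolev kernels of different orders and random noise, we prove that the ensemble is asymptotically better for every true function in the common space.

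***key words:*** *kernel regression, ensemble kernel regressor, multiple kernel regressor, generalization error, invariant metric*

## 1. Introduction

Two constructions are commonly used to build one regressor from several kernels. The multiple kernel regressor is trained with a convex combination of the kernels, and its theory rests on Aronszajn's description of sums of kernels [1], [2]. The ensemble kernel regressor is a convex combination of separately trained regressors. Cortes, Mohri and Rostamizadeh [3] compared the Rademacher complexities of the two hypothesis sets. Such bounds do not say which regressor is closer to a given true function.

That question was taken up by Tanaka et al., for equal weights in [4] and for general weights in [5]. The main theorem of [5] asserts that the ensemble is never worse for noise-free data under an invariant metric condition. The same paper shows that either regressor can win without the condition, and leaves the sharpening of its general bound as future work. Tanaka and Imai [6] later identified the 2-norm-based multiple kernel regressor with the regressor for the sum of the kernels. To our knowledge, [5] remains the strongest direct comparison of the two errors, and neither a converse nor a version with noise has been given.

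In this paper, we first point out that the condition of [5], as stated, is not sufficient. We then derive an exact formula for the difference of the errors and a best possible bound (Theorem 2). Our main results characterize the true functions for which the ensemble is never worse, with noise (Theorem 3) and without it (Theorem 4). Each of these three theorems contains the corrected theorem of [5] as a special case. Lastly, we show that for Sobolev kernels and random noise, no condition on the norms is needed in large samples (Theorem 5).

## 2. Mathematical Preliminaries for Sums of Reproducing Kernels

In this section, we fix the notation and collect standard consequences of the theory in [1].

A kernel is a real symmetric non-negative definite function on $\mathcal D\times\mathcal D$. We write $K\preceq\tilde K$ if $\tilde K-K$ is a kernel. Fix kernels $K_1,\dots,K_n$, $n\ge2$, and weights $\alpha_p>0$ with $\sum_p\alpha_p=1$, and put $K_u=\sum_p\alpha_pK_p$. Sums over $p$ always run from $1$ to $n$. For $p\in\{1,\dots,n,u\}$, the reproducing kernel Hilbert space of $K_p$ is denoted by $\mathcal H_p$ and its inner product by $\langle\cdot,\cdot\rangle_p$. Let $L=\bigcap_{p=1}^n\mathcal H_p$.

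**Theorem 1:** [1] The space $\mathcal H_u$ consists of the functions $g=\sum_p\alpha_pg_p$ with $g_p\in\mathcal H_p$, and $\|g\|_u^2$ is the minimum of $\sum_p\alpha_p\|g_p\|_p^2$ over these representations.

In particular, the inclusion $\mathcal H_p\subset\mathcal H_u$ is bounded. Let $B_p$ be its adjoint, so that

$$\langle B_pg,h\rangle_p=\langle g,h\rangle_u\qquad(g\in\mathcal H_u,\ h\in\mathcal H_p).\tag{1}$$

As an operator on $\mathcal H_u$, $B_p$ is bounded, self-adjoint and non-negative, with $\langle g,B_pg\rangle_u=\|B_pg\|_p^2$. The reproducing property gives $B_pK_u(\cdot,x)=K_p(\cdot,x)$, and hence $\sum_p\alpha_pB_p=I$. We put $B_u=I$.

**Lemma 1:** If $g_p\in\mathcal H_p$ and $g=\sum_p\alpha_pg_p$, then

$$\sum_p\alpha_p\|g_p\|_p^2-\|g\|_u^2=\sum_p\alpha_p\|g_p-B_pg\|_p^2.\tag{2}$$

**Proof** Expand the right side. By Eq. (1), both $\sum_p\alpha_p\langle g_p,B_pg\rangle_p$ and $\sum_p\alpha_p\|B_pg\|_p^2$ equal $\|g\|_u^2$. □

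**Definition 1:** The defect of $f\in L$ is

$$\delta(f)=\sum_p\alpha_p\|f\|_p^2-\|f\|_u^2\ge0.\tag{3}$$

**Lemma 2:** For $f\in\mathcal H_u$, the following are equivalent.

1) $f\in L$ and $\delta(f)=0$.
2) $B_pf=f$ for all $p$.
3) $f\in L$ and $\|f\|_1=\dots=\|f\|_n=\|f\|_u$.

**Proof** Lemma 1 with $g_p=f$ shows that 1) implies 2). Under 2), $f\in L$ and $\|f\|_p^2=\langle B_pf,f\rangle_p=\|f\|_u^2$. Clearly 3) implies 1). □

## 3. Formulation of Regression Problems

Let $X=(x_1,\dots,x_\ell)$ be a list of inputs, with repetitions allowed. We write $g_X=[g(x_1),\dots,g(x_\ell)]'$, and $|\cdot|$ for the Euclidean norm. The outputs are $y=f_X+\xi$, where $f\in\mathcal H_u$ is the true function and $\xi\in\mathbf R^\ell$ is the noise.

Let $G_p$ be the Gram matrix of $K_p$ on $X$, and let $\lambda\ge0$. The regressor for $K_p$ is

$$\hat f_p=\sum_{i=1}^{\ell}(c_p)_iK_p(\cdot,x_i),\qquad c_p=(G_p+\lambda I)^+y,\tag{4}$$

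where $^+$ denotes the Moore–Penrose inverse. The multiple and the ensemble kernel regressors are

$$\hat f_m=\hat f_u,\qquad \hat f_e=\sum_p\alpha_p\hat f_p.$$

For $\lambda>0$, Eq. (4) is kernel ridge regression and $\xi$ is arbitrary. **Whenever $\lambda=0$, we assume $\xi=0$ and $f\in L$.** This is the setting of [5]. In that case $\hat f_p$ is the orthogonal projection of $f$ in $\mathcal H_p$ onto the span of the $K_p(\cdot,x_i)$, and it agrees with $f$ on $X$.

## 4. Generalization Error and Some Known Results

Put $\langle g,h\rangle_{p,\lambda}=\langle g,h\rangle_p+\lambda^{-1}g_X'h_X$ for $\lambda>0$, and $\langle g,h\rangle_{p,0}=\langle g,h\rangle_p$. We define the generalization errors by

$$E_m=\|f-\hat f_m\|_{u,\lambda}^2,\qquad E_e=\|f-\hat f_e\|_{u,\lambda}^2.\tag{5}$$

For $\lambda=0$, these are exactly the errors of [5]. For $\lambda>0$, the norm is, up to a factor, the regularized norm used in confidence sets for ridge regression [7]. It controls the error at every point, since $g(x)^2\le K_u(x,x)\|g\|_{u,\lambda}^2$. We show after Theorem 3 that the coefficient $\lambda^{-1}$ is forced.

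Let

$$\Delta=\sum_p\alpha_p(G_p+\lambda I)^+-(G_u+\lambda I)^+,\qquad T=y'\Delta y.\tag{6}$$

It is known that $T\ge0$. For $\lambda=0$ this is [5, Lemma 6], and for $\lambda>0$ it is the convexity of matrix inversion (see [8], for instance).

For $\lambda=0$, Tanaka et al. proved $E_m-E_e\ge T-\delta(f)$ [5, Eq. (29)]. Their Theorem 6 states that $E_e\le E_m$ on a linear class $S\subset L$ on which $\|\cdot\|_1,\dots,\|\cdot\|_n$ coincide. Its proof infers that $\|\cdot\|_u$ coincides with them as well, through the step from Eq. (32) to Eq. (33) of [5]. Section 6.1 shows that both this step and the conclusion can fail. What the argument does establish is that $\delta(f)=0$ implies $E_e\le E_m$ for $\lambda=0$. We call this the corrected theorem of [5].

## 5. Analyses on Ensemble and Multiple Kernel Regressors

### 5.1 An Exact Formula and a Sharp Bound

For $\boldsymbol g=(g_1,\dots,g_n)$ with $g_p\in\mathcal H_p$, define

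$$Q(\boldsymbol g)=\sum_p\alpha_p\|g_p\|_{p,\lambda}^2-\Big\|\sum_p\alpha_pg_p\Big\|_{u,\lambda}^2,$$

and let $Q(\cdot,\cdot)$ be the associated symmetric bilinear form. Lemma 1 gives $Q\ge0$ and, for $\lambda>0$,

$$Q(\boldsymbol g)\ge\lambda^{-1}\sum_{p<q}\alpha_p\alpha_q|(g_p-g_q)_X|^2.\tag{7}$$

The form $Q$ is an analogue, for several metrics, of the ensemble ambiguity of Krogh and Vedelsby [9]. For $f\in L$, put $F=(f,\dots,f)$ and $\hat F=(\hat f_1,\dots,\hat f_n)$. Then $Q(F)=\delta(f)$ for every $\lambda$.

**Lemma 3:** For $f\in L$ and $\lambda\ge0$,

$$E_e-\langle f-\hat f_m,f-\hat f_e\rangle_{u,\lambda}=\tfrac14\delta(f)-Q(\hat F-\tfrac12F),\tag{8}$$

$$E_m-E_e=\|\hat f_e-\hat f_m\|_{u,\lambda}^2+2Q(\hat F-\tfrac12F)-\tfrac12\delta(f),\tag{9}$$

$$T=\|\hat f_e-\hat f_m\|_{u,\lambda}^2+Q(\hat F).\tag{10}$$

**Proof** For $p\in\{1,\dots,n,u\}$ and $g\in\mathcal H_p$, the reproducing property gives

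$$\langle\hat f_p,g\rangle_{p,\lambda}=\begin{cases}\lambda^{-1}y'g_X&(\lambda>0),\\ c_p'g_X&(\lambda=0).\end{cases}\tag{11}$$

Let $e_p=f-\hat f_p$ and $e=\sum_p\alpha_pe_p=f-\hat f_e$. Then

$$\sum_p\alpha_p\langle\hat f_p,e_p\rangle_{p,\lambda}=\langle\hat f_m,e\rangle_{u,\lambda}.$$

Indeed, both sides equal $\lambda^{-1}y'e_X$ if $\lambda>0$, and both vanish if $\lambda=0$. Subtracting $\langle\hat f_e,e\rangle_{u,\lambda}$, we obtain

$$Q(\hat F,F-\hat F)=\langle\hat f_m-\hat f_e,e\rangle_{u,\lambda}=E_e-\langle e_u,e\rangle_{u,\lambda}.$$

The left side equals $Q(F)/4-Q(\hat F-F/2)$, which proves Eq. (8). Substituting Eq. (8) into

$$\|e-e_u\|_{u,\lambda}^2=E_m-E_e+2\big(E_e-\langle e_u,e\rangle_{u,\lambda}\big)$$

proves Eq. (9).

The right side of Eq. (10) equals

$$\sum_p\alpha_p\|\hat f_p\|_{p,\lambda}^2-2\langle\hat f_m,\hat f_e\rangle_{u,\lambda}+\|\hat f_m\|_{u,\lambda}^2.$$

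By Eq. (11) and $(\hat f_p)_X=y-\lambda c_p$, this is $\sum_p\alpha_py'c_p-y'c_u=T$ in both cases. □

**Theorem 2:** For every $f\in L$, every $\lambda\ge0$ and all training data,

$$\sqrt{E_e}\le\frac{\sqrt{E_m}+\sqrt{E_m+\delta(f)}}2.\tag{12}$$

For any prescribed values $E_m>0$ and $\delta(f)\ge0$, equality is attained with $\lambda=0$, $n=2$ and $\|f\|_1=\|f\|_2$.

**Proof** Eq. (8) and the Schwarz inequality give $E_e\le\sqrt{E_mE_e}+\delta(f)/4$. Solving for $\sqrt{E_e}$ gives Eq. (12).

For sharpness, let $v^2$ and $\gamma^2-v^2$ be the prescribed values, with $\gamma\ge v>0$. For $0<t<1$, put

$$A_1=1+t,\quad A_2=1-t,\quad w^2=\frac{\gamma(\gamma-v)(1-t^2)}{2t^2},$$

$$C_p=\frac{(A_p-1)w}{\gamma},\qquad r_p=v-\frac{C_pw}{A_p}.$$

Then $r_1=v-(\gamma-v)(1-t)/(2t)$ and $r_2=v+(\gamma-v)(1+t)/(2t)$. Their mean is $(v+\gamma)/2$, and we choose $t$ so close to $1$ that both are positive. On a two-point domain, take

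$$K_p=\begin{bmatrix}A_p&C_p\\ C_p&C_p^2/A_p+r_p/\gamma\end{bmatrix},\qquad f=\begin{bmatrix}w\\ v\end{bmatrix},\qquad\alpha_p=\frac12,$$

and sample the first point. The mean of $C_p^2/A_p$ is $(\gamma-v)/(2\gamma)$, so $K_u=I$. Moreover, $f-\hat f_p=[0,r_p]'$ and $\|f\|_p^2=w^2/A_p+\gamma r_p$. Hence

$$E_m=v^2,\qquad E_e=(v+\gamma)^2/4,\qquad \delta(f)=\gamma^2-v^2.$$

Finally, take two copies of the domain with one sample in each, the kernels $K_1\oplus K_2$ and $K_2\oplus K_1$, and the true function $(f\oplus f)/\sqrt2$. The three values are unchanged, and the two norms are now equal. □

Thus no better bound in terms of $E_m$ and $\delta(f)$ exists for $E_m>0$, even under the condition of [5].

### 5.2 A Necessary and Sufficient Condition with Noise

We now state the first of our two main results.

**Theorem 3:** Fix $\lambda>0$ and $f\in\mathcal H_u$. The following are equivalent.

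1) $E_e\le E_m$ for every $X$ and every noise vector.
2) $E_e\le E_m$ for every $X$ with at most two distinct points and every noise vector.
3) $f\in L$ and $\|f\|_1=\dots=\|f\|_n=\|f\|_u$.

If 3) holds, then for every $\lambda\ge0$,

$$0\le T\le E_m-E_e=2T-\|\hat f_e-\hat f_m\|_{u,\lambda}^2.\tag{13}$$

**Proof** Assume 3). Since $Q\ge0$ and $Q(F)=0$, we have $Q(F,\cdot)=0$. So Eq. (9) reads

$$E_m-E_e=\|\hat f_e-\hat f_m\|_{u,\lambda}^2+2Q(\hat F).$$

With Eq. (10), this gives Eq. (13) and hence 1). Clearly 1) implies 2).

Assume 2), and let $X$ have at most two distinct points. In

$$E_m-E_e=2\langle f,\hat f_e-\hat f_m\rangle_{u,\lambda}+\|\hat f_m\|_{u,\lambda}^2-\|\hat f_e\|_{u,\lambda}^2,\tag{14}$$

the first term is linear in $y$ and the others are quadratic. Since $y$ ranges over all of $\mathbf R^\ell$, the linear term must vanish identically.

Put $d_p=B_pf-f$, so that $d_u=0$ and $\sum_p\alpha_pd_p=0$. Since $\langle f,K_p(\cdot,x)\rangle_u=f(x)+d_p(x)$, we have

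$$\langle f,\hat f_p\rangle_{u,\lambda}=c_p'(f+d_p)_X+\lambda^{-1}f_X'G_pc_p=c_p'(d_p)_X+\lambda^{-1}f_X'y.$$

The vanishing of the linear term therefore means

$$\sum_p\alpha_p(G_p+\lambda I)^{-1}(d_p)_X=0.$$

Apply this to the list in which every entry of $X$ is repeated $t$ times. The Gram matrix of that list acts as $tG_p$ on vectors that are constant over the repetitions. Hence

$$\sum_p\alpha_p(tG_p+\lambda I)^{-1}(d_p)_X=0\qquad(t=1,2,\dots).$$

The left side is rational in $t$, so it vanishes identically. Differentiating at $t=0$ gives $\sum_p\alpha_pG_p(d_p)_X=0$.

Subtract this equation for $X=(x)$ from its first row for $X=(x,z)$. As $x$ is arbitrary, we obtain

$$\sum_p\alpha_pd_p(z)K_p(\cdot,z)=0\qquad(z\in\mathcal D).$$

Taking the inner product with $f$ in $\mathcal H_u$ gives

$$0=\sum_p\alpha_pd_p(z)\big(f(z)+d_p(z)\big)=\sum_p\alpha_pd_p(z)^2.$$

So every $d_p$ vanishes, and Lemma 2 gives 3). □

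Suppose that 3) holds and that $\lambda^{-1}$ in the error norm is replaced by another coefficient $\theta\ge0$. The linear term in Eq. (14) then becomes $2(1-\theta\lambda)f_X'\Delta y$. Unless $\Delta f_X=0$, the ensemble loses for some noise vector. In this sense, Eq. (5) is the only error of its form for which the comparison survives arbitrary noise.

### 5.3 The Exact Worst-Case Ratio without Noise

In this subsection, $\lambda=0$ and $0\ne f\in L$. To obtain a converse, we allow finite linear combinations of values of $f$ to be observed.

**Definition 2:** A design is a finite-dimensional subspace $M$ of $\operatorname{span}\{K_u(\cdot,x)\mid x\in\mathcal D\}$. The observations are $\langle f,k\rangle_u=\langle f,B_pk\rangle_p$ for $k\in M$, and $\hat f_p$ is the orthogonal projection of $f$ onto $B_pM$ in $\mathcal H_p$.

Ordinary samples correspond to $M=\operatorname{span}\{K_u(\cdot,x_i)\}$. For linear kernels on $\mathbf R^d$, every design is of this form. In general, ordinary samples are too few for a converse. For example, all positive diagonal kernels give the same interpolant.

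For $p\in\{1,\dots,n,u\}$, put $R_p(x,z)=\|f\|_p^2K_p(x,z)-f(x)f(z)$, and define

$$\rho(f)=\inf\Big\{r\ge1\ \Big|\ \sum_p\alpha_pR_p\preceq rR_u\Big\}\in[1,\infty].$$

The infimum is attained when it is finite. We also use the following rank condition.

**(A)** For distinct $p,q\in\{1,\dots,n\}$ and $(a,b)\ne(0,0)$, some Gram matrix of $aK_p+bK_q$ has rank at least three.

Condition (A) holds for pairwise non-proportional translation-invariant kernels on $\mathbf R^d$ that vanish at infinity, such as Gaussian kernels of different widths. Indeed, write $aK_p+bK_q=\phi(x-z)$ and choose $h$ with $\phi(h)\ne0$. For widely separated $z_i$, the matrix $(\phi(z_i+h-z_j))$ is close to $\phi(h)I$.

The second main result is as follows.

**Theorem 4:** Let $\lambda=0$ and $0\ne f\in L$.

1) If $\rho(f)<\infty$, then $E_e\le\rho(f)^2E_m$ for every design, and no smaller constant has this property.
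2) If $\rho(f)=\infty$ and (A) holds, then no finite constant has this property.
3) The condition
$$\sum_p\alpha_p\|f\|_p^2K_p\preceq\|f\|_u^2K_u\tag{15}$$
is sufficient for $E_e\le E_m$ to hold for every design. It is also necessary if $n=2$ or if (A) holds.

**Proof** We may assume $\|f\|_u=1$. Unmarked inner products and norms are those of $\mathcal H_u$, and $(g\otimes g)h=\langle h,g\rangle g$. Put

$$a_p=\|f\|_p^2,\quad\Pi=f\otimes f,\quad D_p=a_pB_p-\Pi,\quad D=\sum_p\alpha_pD_p.$$

By Eq. (1) and the Schwarz inequality,

$$\langle f,k\rangle^2=\langle f,B_pk\rangle_p^2\le a_p\langle k,B_pk\rangle,\tag{16}$$

so $D_p\ge0$. We have $R_p(x,z)=\langle D_pK_u(\cdot,x),K_u(\cdot,z)\rangle$, and $R_u$ corresponds to $I-\Pi$ in the same way. By density, $\rho=\rho(f)$ is the least $r\ge1$ with $D\le r(I-\Pi)$.

It follows that $\rho<\infty$ if and only if $D_pf=0$ for all $p$, and then $\rho=\max\{1,\|D\|\}$. If $B_pf=bf$, then Eq. (1) gives $ba_p=1$. Hence $\rho<\infty$ if and only if $f$ is an eigenvector of every $B_p$.

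We also need a continuity remark. Suppose that $k_1,\dots,k_j\in\mathcal H_u$ and that all the matrices $(\langle k_i,B_pk_{i'}\rangle)_{i,i'}$ are nonsingular. Then the regressors for $M=\operatorname{span}\{k_i\}$ depend continuously on the $k_i$. An inequality $E_e\le CE_m$ that holds for all designs therefore holds for this $M$ too. By Eq. (16), the remark applies to $M=\operatorname{span}\{k\}$ whenever $\langle f,k\rangle\ne0$.

*Proof of 1).* Let $e_p=f-\hat f_p$ and $e=\sum_p\alpha_pe_p$. Since $\sum_p\alpha_pa_pB_p=\Pi+D\le\rho I$, the Schwarz inequality gives

$$\|e\|^2=\sum_p\alpha_p\langle B_pe,e_p\rangle_p\le\sqrt\rho\,\|e\|\Big(\sum_p\frac{\alpha_p}{a_p}\|e_p\|_p^2\Big)^{1/2}.$$

Let $k=\hat f_m\in M$. As $a_pB_pk\in B_pM$, we have $\|e_p\|_p\le\|f-a_pB_pk\|_p$. Therefore

$$\begin{aligned}\sum_p\frac{\alpha_p}{a_p}\|e_p\|_p^2&\le1-2\langle f,k\rangle+\langle k,(\Pi+D)k\rangle\\&=(1-\langle f,k\rangle)^2+\langle k,Dk\rangle\le\rho\|f-k\|^2.\end{aligned}$$

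The two estimates give $E_e\le\rho^2E_m$.

For sharpness, take a unit vector $z\perp f$ and $M=\operatorname{span}\{f+sz\}$. Then

$$\hat f_p=\frac{f+sD_pz}{1+s^2\langle z,D_pz\rangle},\qquad E_m=\frac{s^2}{1+s^2},$$

so $E_e/E_m\to\|Dz\|^2$ as $s\to0$. Any valid constant is thus at least $\|D\|^2$. The design $M=\{0\}$ shows that it is also at least $1$.

*Proof of 2).* Put $b_p=\langle f,B_pf\rangle>0$, and write $B_pf/b_p=f+h_p$ with $h_p\perp f$. Since $\rho=\infty$, we may assume $h_1\ne0$. Let

$$C_p=B_p/b_p-(f+h_p)\otimes(f+h_p),\qquad q_p(z)=\langle z,C_pz\rangle.$$

Then $C_pf=0$, and $C_p\ge0$ by the Schwarz inequality. By (A), each $C_p$ has rank at least two, and no two of them are proportional. These properties are witnessed by finitely many vectors of $f^\perp$. So there is a finite-dimensional space $Z\subset f^\perp$, containing $h_1$, on which the forms $q_p$ have rank at least two and are pairwise non-proportional.

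Let $z\in Z$ satisfy $q_p(z)>0$ for all $p$. Such vectors form a dense open subset of $Z$. Take $M=\operatorname{span}\{f,z\}$. The matrices in the continuity remark have determinants $b_p^2q_p(z)>0$, and

$$\hat f_p=f+h_p-\frac{\langle h_p,z\rangle}{q_p(z)}C_pz.$$

Indeed, this function lies in $B_pM=\operatorname{span}\{f+h_p,C_pz\}$ and reproduces both observations.

Since $f\in M$, we have $E_m=0$. A finite constant would force $\hat f_e=f$, and hence

$$\sum_p\alpha_p\langle w,h_p\rangle=\sum_p\alpha_p\frac{\langle h_p,z\rangle\langle w,C_pz\rangle}{q_p(z)}$$

for every $w$. Fix $w\in Z$ with $q_1(w)>0$. Clearing denominators shows that, as a polynomial on $Z$, $q_1$ divides

$$\langle h_1,z\rangle\,\langle w,C_1z\rangle\prod_{p\ne1}q_p(z).$$

A semidefinite form of rank at least two vanishes on no hyperplane. So $q_1$ is irreducible over $\mathbf R$, and it must divide one of the factors. But the first two factors are nonzero linear forms, and the others are quadratic forms not proportional to $q_1$. This is a contradiction.

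*Proof of 3).* Eq. (15) says exactly that $\rho=1$. By 1) and 2), it only remains to treat $n=2$ and $\rho=\infty$.

Put $U=B_1-B_2$, so that $B_1=I+\alpha_2U$ and $B_2=I-\alpha_1U$. Since $f$ is not an eigenvector of $U$, we can write $Uf=\langle f,Uf\rangle f+\beta z$ with $\beta>0$ and a unit vector $z\perp f$. For small $s\ne0$, let

$$k=sf+\sqrt{1-s^2}\,z,\qquad\tau=\langle k,Uk\rangle,\qquad M=\operatorname{span}\{k\}.$$

From $\hat f_p=sB_pk/\langle k,B_pk\rangle$, we get

$$\hat f_e-\hat f_m=-\kappa s\tau(Uk-\tau k),\qquad\kappa=\frac{\alpha_1\alpha_2}{(1+\alpha_2\tau)(1-\alpha_1\tau)}>0.$$

This vector is orthogonal to $\hat f_m=sk$, so

$$E_e-E_m\ge2\kappa s\tau\big(\langle Uf,k\rangle-s\tau\big).$$

The last factor tends to $\beta$ as $s\to0$. Also $s\tau=s\langle z,Uz\rangle+2\beta s^2+O(s^3)$, which is positive for small $s$ of a suitable sign. Then $E_e>E_m$, and the continuity remark completes the proof. □

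When $\delta(f)=0$, Eq. (15) holds with equality. Section 6.2 shows that Eq. (15) is strictly weaker than $\delta(f)=0$.

### 5.4 Sobolev Kernels with Random Noise

Theorem 3 asks the ensemble to win for every noise vector. We now show that much less is needed on average.

Let $\mathcal D=[0,1]^d$, and let $W^r$ be the $L^2$-Sobolev space of order $r$ on $\mathcal D$. Put $H_p=G_p(G_p+\lambda I)^{-1}$, so that $(\hat f_p)_X=H_py$. The letters $c$ and $C$ denote positive constants that depend only on the kernels, the weights, the Sobolev orders and the input distribution. The next lemma is a standard type of bound on the effective dimension [10].

**Lemma 4:** If $\mathcal H_p\subset W^r$ with $r>d/2$, then $\operatorname{tr}H_p\le C(\ell/\lambda)^{d/(2r)}$ for every $X$ and $0<\lambda\le\ell$.

**Proof** The inclusion is bounded by the closed graph theorem. Compose it with a bounded linear extension into the periodic Sobolev space of order $r$ on a larger cube. Let $V\subset\mathcal H_p$ consist of the functions whose extensions have zero Fourier coefficients at all indices in $\{-k,\dots,k\}^d$.

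The codimension of $V$ is at most $(2k+1)^d$, and the Schwarz inequality gives $\sup|g|^2\le Ck^{d-2r}\|g\|_p^2$ on $V$. Split $K_p$ into the kernels of $V^\perp$ and $V$. This writes $G_p$ as a sum of two non-negative definite matrices, one of rank at most $(2k+1)^d$ and one of trace at most $C\ell k^{d-2r}$. Weyl's eigenvalue inequality gives

$$\operatorname{tr}H_p\le(2k+1)^d+C(\ell/\lambda)k^{d-2r}.$$

Take $k=\lceil(\ell/\lambda)^{1/(2r)}\rceil$. □

**Theorem 5:** Let $t>s>d/2$, and assume the following.

- $\mathcal H_1=W^s$, $\mathcal H_2\subset W^t$, and $\mathcal H_p\subset W^s$ for all $p$, as sets.
- The inputs $x_1,x_2,\dots$ are i.i.d., with a density bounded away from zero.
- Given the inputs, $\xi$ has mean zero and covariance $\sigma^2I$, with fixed $\sigma>0$.
- The deterministic parameters $\lambda=\lambda_\ell$ satisfy $\lambda_-\le\lambda_\ell\le\lambda_+\ell^{d/(2s+d)}$ for constants $\lambda_\pm>0$.

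Let $\mathbf E$ denote the expectation over the noise. There is $\eta>0$, independent of $f$, $\sigma$ and $(\lambda_\ell)$, such that almost surely

$$\limsup_{\ell\to\infty}\frac{\mathbf E[E_e]}{\mathbf E[E_m]}\le1-\eta\qquad\text{for every }f\in L.$$

**Proof** Put $N=(\ell/\lambda)^{d/(2s)}$. Then $N\to\infty$, $N=O(\ell^{d/(2s)})$, and $N/\lambda$ is bounded away from zero.

The regressors are linear in $y$, so $\mathbf E[E_e]=b_e+V_e$ and $\mathbf E[E_m]=b_m+V_m$. Here $b_e,b_m$ are the errors for $\xi=0$, and $V_e,V_m$ are the expected errors for $f=0$. Eqs. (7), (9) and (11) with $f=0$ give

$$V_m=\frac{\sigma^2}\lambda\operatorname{tr}H_u,\qquad V_m-V_e\ge\frac{2\alpha_1\alpha_2\sigma^2}\lambda\|H_1-H_2\|_{\rm F}^2,\tag{17}$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. By Lemma 4, $\operatorname{tr}H_u\le CN$ and $\|H_2\|_{\rm F}^2\le\operatorname{tr}H_2=o(N)$.

Next we bound $\|H_1\|_{\rm F}$ from below. Divide $\mathcal D$ into $k^d$ equal cubes, where $k=\lfloor\varepsilon N^{1/d}\rfloor$ and $0<\varepsilon<1$. Fix a smooth function $\psi$ supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. The functions

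$$g(x)=\sum_{j\in\{0,\dots,k-1\}^d}a_j\psi(kx-j)$$

satisfy $\|g\|_1^2\le Ck^{2s-d}|a|^2$. This follows by scaling for integer orders, and by the Sobolev interpolation inequality for the other orders.

The quantity $\ell k^{-d}$ grows at least like a positive power of $\ell$. By the Chernoff bound and the Borel–Cantelli lemma, almost surely the central part of every small cube contains at least $c\ell k^{-d}$ inputs for all large $\ell$. Then, for a sufficiently small fixed $\varepsilon$,

$$|g_X|^2\ge c\ell k^{-2s}\|g\|_1^2\ge c\varepsilon^{-2s}\lambda\|g\|_1^2\ge\lambda\|g\|_1^2.$$

Let $A_p:\mathcal H_p\to\mathbf R^\ell$ be the map $g\mapsto g_X$. By the min–max principle, $G_1=A_1A_1^*$ has at least $k^d$ eigenvalues not smaller than $\lambda$. Thus $\|H_1\|_{\rm F}^2\ge k^d/4\ge cN$. For large $\ell$, Eq. (17) now yields

$$c\sigma^2N/\lambda\le V_m-V_e\le V_m\le C\sigma^2N/\lambda.\tag{18}$$

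It remains to show that $b_e\to0$. Put $\Sigma_{p,\ell}=A_p^*A_p/\ell$. For $\xi=0$, Eq. (11) gives $f-\hat f_p=(I+(\ell/\lambda)\Sigma_{p,\ell})^{-1}f$. Since $Q\ge0$,

$$b_e\le\sum_p\alpha_p\|f-\hat f_p\|_{p,\lambda}^2=\sum_p\alpha_p\big\langle f,(I+(\ell/\lambda)\Sigma_{p,\ell})^{-1}f\big\rangle_p.$$

The kernels are continuous by the Sobolev embedding into a Hölder space. By the strong law of large numbers for Hilbert–Schmidt operators, $\Sigma_{p,\ell}\to\Sigma_p$ almost surely, where $\langle g,\Sigma_pg\rangle_p$ is the mean of $g^2$ under the input distribution. In particular, $\Sigma_p$ is injective.

For each $r>0$, eventually $\ell/\lambda\ge r$. The upper limit of the $p$-th inner product above is therefore at most $\langle f,(I+r\Sigma_p)^{-1}f\rangle_p$. By the spectral theorem, this tends to zero as $r\to\infty$. So $b_e\to0$, on an event of probability one that does not depend on $f$.

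By Eq. (18), $V_m$ is bounded away from zero. Hence

$$\mathbf E[E_e]/\mathbf E[E_m]\le(b_e+V_e)/V_m\le1-c/C+o(1).\qquad\square$$

Theorem 5 covers Matérn kernels of different orders, and a Matérn kernel combined with Gaussian kernels. The range of $\lambda$ includes the usual choice $\lambda/\ell\asymp\ell^{-2s/(2s+d)}$. In this setting $B_2$ is compact, so by Lemma 2 the functions with $\delta(f)=0$ form only a finite-dimensional space, whereas Theorem 5 applies to all of $L$.

## 6. Numerical Examples

In this section, $\lambda=0$. For a kernel $\sum_j\mu_j(xz)^j$ on $\mathbf R$, the squared norm of $\sum_ja_jx^j$ is $\sum_ja_j^2/\mu_j$.

### 6.1 Example with Equal Norms and $E_e>E_m$

Let $K_1=3+xz$, $K_2=1+3xz$, $\alpha_1=\alpha_2=1/2$ and $f=1+x$. Then $\|f\|_1^2=\|f\|_2^2=4/3$, so $S=\operatorname{span}\{f\}$ satisfies the condition of [5]. However, $\|f\|_u^2=1$.

For $X=(-3)$, the differences $f-\hat f_1$, $f-\hat f_2$ and $f-\hat f_m$ equal $3+x$ multiplied by $1/2$, $5/14$ and $2/5$, respectively. Since $\|3+x\|_u^2=5$,

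$$E_e=\frac{45}{49}>\frac45=E_m.$$

Thus [5, Theorem 6] fails as stated. The orthogonal complements of $S$ in $\mathcal H_1$ and $\mathcal H_2$ are spanned by $3-x$ and $1-3x$. Each meets $S$ only in $0$, but their sum contains $S$, contrary to [5, Eq. (33)].

### 6.2 Example with Unequal Norms and $\rho(f)=1$

Let $K_p=(2+xz)^p$ for $p=1,\dots,n$, with arbitrary weights, and let $f=1$. No nonzero function has the same norm in $\mathcal H_1$ and $\mathcal H_2$, so the theorem of [5] says nothing here.

We have $\|f\|_p^2=2^{-p}$ and $\|f\|_u^2=1/\sum_p\alpha_p2^p$. Comparing the coefficients of $(xz)^j$ reduces Eq. (15) to

$$\Big(\sum_p\alpha_p2^p\Big)\Big(\sum_p\alpha_p\binom pj\Big)\le\sum_p\alpha_p2^p\binom pj,$$

which is Chebyshev's sum inequality. Hence $E_e\le E_m$ for every design.

### 6.3 The Example of Tanaka et al.

Let $K_p=(1+xz)^p$ for $p=1,2$, and $(\alpha_1,\alpha_2)=(2/3,1/3)$, as in [5]. For $f=1$, we have $\delta(f)=0$. For $f=x$,

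$$\sum_p\alpha_pR_p=\tfrac56+\tfrac16x^2z^2,\qquad R_u=\tfrac34+\tfrac14x^2z^2.$$

So $\rho(f)=10/9$, and the worst-case ratio of the errors is exactly $100/81$.

Since $B_11=1$ and $B_1x=3x/4$, we have $\rho(a+bx)=\infty$ when $ab\ne0$. By Theorem 4, the constants are the only functions in $L$ for which the ensemble is no worse on every design.

### 6.4 Example without Condition (A)

On $\mathbf R^2$, let $K_p(x,z)=x'\Lambda_pz$ with equal weights and

$$\Lambda_1=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad\Lambda_2=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad\Lambda_3=\begin{bmatrix}4&0\\0&20\end{bmatrix}.$$

Let $f$ be the first coordinate. It is not an eigenvector of $B_1$, so $\rho(f)=\infty$.

For one sample at $(1,s)$, put $t=s^2$. Both $\hat f_e-f$ and $\hat f_m-f$ are positive multiples of the linear function with coefficients $s(-s,1)$. The multipliers are the first and last members of

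$$\frac23\cdot\frac{t+1/2}{1+t+t^2}+\frac13\cdot\frac5{1+5t}\le\frac23\cdot\frac2{1+2t}+\frac13\cdot\frac5{1+5t}\le\frac3{1+3t},$$

where the second inequality follows from the concavity of $m\mapsto m/(1+mt)$. All other designs give $E_e=E_m$. So the ensemble is never worse, and for $n=3$ the necessity in Theorem 4 requires some condition such as (A).

## 7. Conclusion

We corrected the comparison theorem of Tanaka et al. and strengthened it to characterizations of the true functions for which the ensemble kernel regressor is never worse than the multiple kernel regressor. With arbitrary noise, the condition is $\delta(f)=0$, for any kernels. Without noise, it is the weaker Eq. (15), which is necessary for two kernels or under (A) when linear combinations of samples may be observed. We also obtained sharp bounds on the loss of the ensemble when these conditions fail, and showed that for Sobolev kernels with random noise it eventually wins for every function in the common space. All the comparisons use the same weights and the same regularization parameter for both regressors. Separately tuned regressors are not treated here.
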